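# Exact constants for minimax detection of a Sobolev signal in $L_p$-norm

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10, 62G20, 46E35.

*Key words and phrases.* Minimax hypothesis testing, asymptotics of error probabilities, Sobolev balls, Gagliardo–Nirenberg inequalities.

**Abstract.** A periodic signal $f$ of one variable is observed in Gaussian white noise of level $\varepsilon\to0$. We test $f=0$ against the Sobolev ball $\|f^{(s)}\|_q\le R$ with an $L_p$-ball removed. The rates in this problem are classical, but as far as we know exact constants were available only for $p=q=2$ and for $p=\infty$. We determine them, in variational form, for all other triples with integer $s\ge1$, $1\le p<\infty$ and $1\le q\le\infty$.

For $p<(2s+1)q$ the minimax second kind error has Gaussian asymptotics. Away from one critical curve the constant is given by convex extreme problems for random bumps. On that curve a logarithmic factor appears, and the constant is the best constant in a Gagliardo–Nirenberg inequality with the norm of $H^{-1/4}$. For $p\ge(2s+1)q$ we obtain a sharp detection threshold, given by the best constant in the classical Gagliardo–Nirenberg inequality.

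## 1 Statement of the problem

Let a signal $f$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ be observed in Gaussian white noise:
$$dX(x)=f(x)\,dx+\varepsilon\,dW(x).$$
Fix an integer $s\ge1$, exponents $1\le p<\infty$, $1\le q\le\infty$ and a radius $R>0$. We test $H_0:f=0$ against the alternative
$$V(\rho)=\{f\in W_q^s(\mathbb T):\ \|f\|_p\ge\rho,\ \|f^{(s)}\|_q\le R\},\qquad \rho=\rho_\varepsilon .$$
For $\alpha\in(0,1)$ the minimax second kind error is
$$\beta_\varepsilon(\alpha)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{f\in V(\rho)}E_f(1-\psi),$$
where randomized tests are allowed. It decreases in $\rho$ and never exceeds $1-\alpha$. The problem is to find its sharp asymptotics as $\varepsilon\to0$.

This is the functional version of Ingster's *balls problem* [7, 8], in which the mean of a Gaussian vector lies in an $l_q^n$-ball with an $l_p^n$-ball removed. Its relation to white noise is one of the motivations given in [8]. The balls problem can be solved sharply because both norms are sums over independent coordinates. The norms defining $V(\rho)$ are not of this form in general. One can compare them with norms of wavelet coefficients, but the constants are then lost.

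Put $1/\infty=0$ and
$$\lambda=\lambda(p)=2s\Big(1-\frac2p\Big)+\frac1q-\frac1p,\qquad \mu=\mu(p)=\frac{2s+1}p-\frac1q .$$
Note that $\mu\le0$ implies $\lambda>0$. Apart from the case $p=q=2$, the triples $(s,p,q)$ fall into four sets:

| Set | Condition | Name |
|---|---|---|
| $\Xi_1$ | $\lambda<0$ | dense case |
| $\Xi_0$ | $\lambda=0$, $q\ne2$ | critical case |
| $\Xi_2$ | $\lambda>0$, $\mu>0$ | sparse case |
| $\Xi_3$ | $\mu\le0$ | degenerate case |

We find the exact constant in each of them. In general it is not given in closed form. Non-integer $s$ and functions of several variables are not considered.

Section 2 recalls earlier work and Section 3 states the results. Lower and upper bounds are proved in Sections 4 and 5. The analytic lemmas are proved in the Appendix.

We write $\Phi$ for the standard normal distribution function and $t_\alpha=\Phi^{-1}(1-\alpha)$. The letters $C,c$ denote positive constants which depend neither on $\varepsilon$ nor on $f$.

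## 2 Previous results

### 2.1 The balls problem

In [7, 8] the least favorable priors have independent coordinates, equal to $\pm b$ with probability $h/2$ each and to zero otherwise. If $b$ is not too large, the minimax error is $\Phi(t_\alpha-u_n)+o(1)$ with $u_n^2=nh^2(\cosh b^2-1)$. For a single non-zero coordinate the asymptotics are degenerate, with threshold $b=\sqrt{2\log n}$. Ingster and Suslina [9, 10] extended this theory to ellipsoids and Besov bodies in sequence space.

We borrow their scheme: minimize a Hilbert norm over product priors, and build the test from the minimizer.

### 2.2 The functional problem

The rates are due to Ingster [6], Lepski and Spokoiny [12], and Ingster and Suslina [9, 10]. The critical radius is of order $\varepsilon^{4s/(4s+1)}$ in $\Xi_1$ and $\varepsilon^{(2s+1/p-1/q)/(2s+1-1/q)}$ in $\Xi_2$. In the interior of $\Xi_3$ it is a power of $\varepsilon^2\log(1/\varepsilon)$.

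Ermakov [5] found the sharp asymptotics for $p=q=2$. Exact constants for the sup-norm were obtained by Lepski and Tsybakov [13]; see also [4] and, for a recent development, [2]. Sharp constants in discrete models are discussed in [11]. We know of no exact constant for $V(\rho)$ with any other finite $p$.

Our rescaling is the renormalization familiar from [3], and the scan in the degenerate case is of the type used in [4, 13]. The main new steps are two localization lemmas (Lemmas 5.3 and 5.5), which cut a signal into pieces without loss in the constants, and a multiscale prior for the critical case.

## 3 Main results

### 3.1 The dense and the sparse case

For $\ell>0$ let $\mathcal G_\ell$ be the set of $g\in W_q^s(\mathbb R)$ which vanish outside $[0,\ell]$. Put $P(g)=\|g\|_p^p$ and $D(g)=\|g^{(s)}\|_q^q$. For $q=\infty$ put $D(g)=0$ if $\|g^{(s)}\|_\infty\le1$, and $D(g)=\infty$ otherwise. Let
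$$\phi_1(z)=z^2/2,\qquad \phi_2(z)=\cosh z-1 .$$
For finitely supported positive measures $\nu,\nu'$ on $\mathcal G_\ell$ define
$$Q_i(\nu,\nu')=\ell\iint\phi_i(\langle g,g'\rangle)\,\nu(dg)\,\nu'(dg'),\qquad i=1,2,$$
where $\langle\cdot,\cdot\rangle$ is the scalar product of $L_2$. Call $\nu$ *$y$-admissible* if
$$\int P\,d\nu\ge y,\qquad \int D\,d\nu\le1,\qquad\text{and, for } i=1 \text{ only,}\quad \ell\,\nu(\mathcal G_\ell)\le1 .$$
Let $\kappa_i(y)$ be the infimum of $Q_i(\nu,\nu)^{1/2}$ over all $\ell$ and all $y$-admissible $\nu$. For each $\ell$ this is a convex problem. The constants $\kappa_i=\kappa_i(1)$ depend only on $(s,p,q)$. Put
$$u_{\varepsilon,1}=\varepsilon^{-2}\rho^{2+1/(2s)}R^{-1/(2s)},\qquad 
u_{\varepsilon,2}=\frac\rho\varepsilon\left(\frac{\rho^{2s+1}}{R\,\varepsilon^{2s}}\right)^{(1-1/p)/\mu}.$$

**Theorem 3.1.** *Let $(s,p,q)\in\Xi_i$, $i=1$ or $2$. Then $0<\kappa_i<\infty$, and for any radii $\rho_\varepsilon$*
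$$\beta_\varepsilon(\alpha)=\Phi(t_\alpha-\kappa_i\,u_{\varepsilon,i})+o(1).$$

### 3.2 The critical case

Here $p$ lies strictly between $2$ and $q$. With $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$ put
$$|g|_-^2=\frac1{2\pi}\int|\hat g(\omega)|^2|\omega|^{-1/2}d\omega,\qquad 
J(g)=\frac{|g|_-^2\,\|g^{(s)}\|_q^{1/(2s)}}{\|g\|_p^{2+1/(2s)}} .$$
Since $\lambda=0$, the ratio $J$ is invariant under dilations. Let $\kappa_0$ be its infimum over non-zero $g\in C_c^\infty(\mathbb R)$ with $\int g=0$. Put
$$n_1=\varepsilon^{-4/(4s+1)},\qquad n_2=\varepsilon^{-2/(2s+1-1/q)},$$
$$n_-=\min(n_1,n_2),\qquad n_+=\max(n_1,n_2),\qquad \Lambda_\varepsilon=\log(n_+/n_-).$$
Thus $\Lambda_\varepsilon$ is a positive multiple of $\log(1/\varepsilon)$.

**Theorem 3.2.** *Let $(s,p,q)\in\Xi_0$. Then $0<\kappa_0<\infty$, and for any radii $\rho_\varepsilon$*
$$\beta_\varepsilon(\alpha)=\Phi\Big(t_\alpha-\kappa_0\,u_{\varepsilon,1}\sqrt{\pi/(2\Lambda_\varepsilon)}\Big)+o(1).$$
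*In particular, the critical radius is of order $(\varepsilon^4\log(1/\varepsilon))^{s/(4s+1)}$.*

The tests behind our theorems depend on the parameters. Adaptation usually costs a $\log\log$ factor [8, 18]. On $\Xi_0$ it costs nothing in the rate.

**Corollary 3.1.** *There are tests of level $\alpha$, independent of $s,p,q,R,\rho$, with the following property. For every fixed $(s,p,q)\in\Xi_0$ and $R$, their maximal second kind error on $V(\rho)$ tends to zero whenever $u_{\varepsilon,1}/\sqrt{\log(1/\varepsilon)}\to\infty$.*

### 3.3 The degenerate case

Here $q<\infty$ and $p\ge(2s+1)q$. Put $s'=s+1/2-1/q$ and $\vartheta=(1/2-1/p)/s'$. Let $A<\infty$ be the best constant in the Gagliardo–Nirenberg inequality [17]
$$\|g\|_p\le A\,\|g^{(s)}\|_q^{\vartheta}\,\|g\|_2^{1-\vartheta},\qquad g\in C_c^\infty(\mathbb R).\tag{3.1}$$

**Theorem 3.3.** *Let $(s,p,q)\in\Xi_3$ and*
$$\rho_\varepsilon^*=A\,R^\vartheta\Big(\frac2{s'}\,\varepsilon^2\log\frac1\varepsilon\Big)^{(1-\vartheta)/2}.$$
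*If $\limsup\rho_\varepsilon/\rho_\varepsilon^*<1$, then $\beta_\varepsilon(\alpha)\to1-\alpha$. If $\liminf\rho_\varepsilon/\rho_\varepsilon^*>1$, then $\beta_\varepsilon(\alpha)\to0$.*

We do not determine the error when $\rho_\varepsilon/\rho^*_\varepsilon\to1$.

### 3.4 Examples

**Example 1: $q=p$.** The case $p<2$ is dense. The case $p>2$ is sparse, with $u_{\varepsilon,2}=(\rho/\varepsilon)^p(\rho/R)^{(p-1)/(2s)}$.

**Example 2: Lipschitz signals.** Let $s=1$, $q=\infty$. The problem is dense for $p<5/2$ and sparse for $p>5/2$. For $p=5/2$,
$$\beta_\varepsilon(\alpha)=\Phi\left(t_\alpha-\frac{\kappa_0\,\rho^{5/2}}{2\varepsilon^2}\sqrt{\frac{15\pi}{R\log(1/\varepsilon)}}\right)+o(1).$$

**Example 3: explicit thresholds.** For $s=1$ the constant $A$ was computed by Sz.-Nagy [15]. For $q=1$, $p\ge3$ we have $A=2^{2/p-1}$ and
$$\rho_\varepsilon^*=(R/2)^{1-2/p}\big(4\varepsilon^2\log(1/\varepsilon)\big)^{1/p}.$$
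For $q=2$, $p=6$ we have $A^6=4/\pi^2$ and $\rho_\varepsilon^*=\big(4\pi^{-1}R\,\varepsilon^2\log(1/\varepsilon)\big)^{1/3}$.

## 4 Lower bounds

### 4.1 Methods of construction

Once the constants are known to be positive and finite, monotonicity in $\rho$ and passage to subsequences allow us to assume that $u_{\varepsilon,i}$ in Theorem 3.1, and $u_{\varepsilon,1}\Lambda_\varepsilon^{-1/2}$ in Theorem 3.2, have finite positive limits. We assume this in the proofs of both theorems.

Write $f(x)=\varepsilon a\sqrt N\,G(Nx)$, where $G$ is a function on the circle of length $N$. The observation becomes $dY=aG\,dx+dW$, and
$$\|f\|_t=\varepsilon aN^{1/2-1/t}\|G\|_t,\qquad \|f^{(s)}\|_q=\varepsilon aN^{s+1/2-1/q}\|G^{(s)}\|_q .\tag{4.1}$$
Put $M=N$ in $\Xi_1$ and $a=1$ in $\Xi_2$, and determine the remaining two of $a,M,N$ from
$$\rho=\varepsilon a\sqrt N\,(M/N)^{1/p},\qquad R=\varepsilon aN^{s+1/2}(M/N)^{1/q}.$$
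Then $f\in V(\rho)$ means
$$\|G\|_p^p\ge M,\qquad \|G^{(s)}\|_q\le M^{1/q}.\tag{4.2}$$
Direct calculation gives $u_{\varepsilon,i}=a^2M/\sqrt N$. Denote its limit by $u$. Then $N\asymp n_i$. In $\Xi_1$ we have $a\to0$, and in $\Xi_2$ we have $M\asymp\sqrt N$.

**Lemma 4.1.** *In $\Xi_i$, $i=1,2$, we have $\kappa_i<\infty$ and $\kappa_i(y)=y^e\kappa_i$ for some real $e$.*

**Proof.** For large $\ell$, a smooth function $g$ equal to $2$ on most of $[0,\ell]$, with slow transitions to zero, has $P(g)\ge\ell\ge D(g)$. So $\delta_g/\ell$ is 1-admissible.

For $i=1$ replace each $g$ by $b^sg(\cdot/b)$ and divide the masses by $b$. For $i=2$, $q<\infty$, replace each $g$ by $b^{-1/2}g(\cdot/b)$ and multiply the masses by $b^{sq+q/2-1}$. In both cases $\ell$ becomes $b\ell$. For $i=2$, $q=\infty$, only multiply the masses by $b$.

These maps are invertible and preserve all constraints except the first. They multiply $\int P\,d\nu$ by $b^{sp}$, $b^{pq\mu/2}$ and $b$ respectively, and $Q_i$ by a power of $b$. □

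The next lemma turns a second moment bound into a sharp lower bound. The noise level is normalized to one.

**Lemma 4.2.** *Take $n_0\to\infty$ disjoint congruent arcs, called cells. Let a random signal vanish outside them and be given on them by independent copies of a symmetric random function $\zeta$ with bounded $L_2$-norm. For an independent copy $\zeta'$ assume*
$$\limsup n_0\,E\big(\cosh\langle\zeta,\zeta'\rangle-1\big)\le w^2 .$$
*Suppose that, for a fixed $r\in(0,1)$, the signal multiplied by $r$ belongs to the alternative with probability tending to one. Then $\liminf\beta_\varepsilon(\alpha)\ge\Phi(t_\alpha-w)$.*

**Proof.** Let $1+Z$ be the likelihood ratio of the mixture over $\zeta$ in one cell. Under $H_0$ we have $EZ=0$ and $EZ^2=E(\cosh\langle\zeta,\zeta'\rangle-1)$.

For $r\zeta$ the likelihood ratio is $1+Z_r$, where $Z_r$ is the image of $Z$ under the Ornstein–Uhlenbeck operator with correlation $r$. Nelson's inequality [16] states that $\|Z_r\|_t\le\|Z\|_2$ for $t=1+r^{-2}>2$. Hence $n_0E|Z_r|^t\to0$, and along subsequences $n_0EZ_r^2\to w_1^2\le w^2$.

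By Lyapunov's theorem and Taylor expansion, the total log-likelihood ratio converges under $H_0$ to $N(-w_1^2/2,w_1^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the Bayesian second kind error tends to $\Phi(t_\alpha-w_1)$. The minimax error is at least the Bayesian one minus the prior mass outside the alternative. □

### 4.2 Proof of the lower bound of Theorem 3.1

Fix $r<1$ and an $r^{-2p}$-admissible $\nu$ on $\mathcal G_\ell$. Take $n_0=\lfloor N/\ell\rfloor$ cells of length $\ell$. In each cell let $G$ equal $\pm g$, with a random sign, with probability $(M\ell/N)\,\nu(\{g\})$, and let it vanish otherwise. These probabilities sum to at most one: in $\Xi_1$ by admissibility, and in $\Xi_2$ for large $N$.

Since $M\to\infty$, Chebyshev's inequality shows that $rG$ satisfies (4.2) with probability tending to one. Moreover
$$n_0\Big(\frac{M\ell}N\Big)^2\iint\big(\cosh(a^2\langle g,g'\rangle)-1\big)\,d\nu\,d\nu\ \to\ u^2Q_i(\nu,\nu).$$
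Apply Lemma 4.2, minimize over $\nu$, and let $r\to1$ using Lemma 4.1. We get $\liminf\beta_\varepsilon(\alpha)\ge\Phi(t_\alpha-\kappa_iu)$. □

### 4.3 Proof of the lower bound of Theorem 3.2

We work on $\mathbb T$. Fix $r<1$, a small $\delta>0$, and a function $g$ from the definition of $\kappa_0$, supported in $[0,1]$. To each scale $n>0$ attach a height $v=v(n)$ and a share $h=h(n)$ by
$$v\,h^{1/p}\|g\|_p=\rho/r^2,\qquad v\,n^sh^{1/q}\|g^{(s)}\|_q=R .\tag{4.3}$$
This is possible since $p\ne q$. Put $g_n(x)=v\,g(nx)$. Because $\lambda=0$, the quantity
$$hn\,|g_n|_-^2=hv^2n^{-1/2}|g|_-^2=J(g)\,(\rho/r^2)^{2+1/(2s)}R^{-1/(2s)}=:\mathcal E\tag{4.4}$$
does not depend on $n$.

Let $z^2=\|g_n\|_2^2/\varepsilon^2$, and write $\approx$ for equality up to powers of $\log(1/\varepsilon)$. From (4.3) and (4.4),
$$h^{1/p-1/q}\approx(n/n_1)^s,\qquad z^2\approx n^{-1/2}/h .$$
So $h$ and $z^2$ are power functions of $n$. At $n=n_1$ we have $(h,z^2)\approx(1,n_1^{-1/2})$, and at $n=n_2$ we have $(h,z^2)\approx(n_2^{-1/2},1)$. Therefore
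$$h\le\varepsilon^c,\qquad z^2\le\varepsilon^c\qquad\text{for } n\in[n_-\varepsilon^{-\delta},\,n_+\varepsilon^{\delta}].$$
Let $\Lambda'=\Lambda_\varepsilon-2\delta\log(1/\varepsilon)$ be the logarithmic length of this interval.

**The prior.** Cut $\mathbb T$ into $n_0=\lfloor n_-\rfloor$ equal cells. In each cell, independently, do the following.

1. Draw $n$ from the above interval with density $1/(n\Lambda')$.
2. Round $hn/n_0$ at random to a neighboring integer $k$, preserving the mean.
3. Put $l=1/n_0-1/n$ and draw $U$ uniformly from $[0,1]$. Place copies of $g_n$ with independent random signs at the points $(U+j)l/k$, $0\le j<k$, measured from the left end of the cell.

The copies lie in the cell and are disjoint, since $(k+1)/n=o(1/n_0)$. Given $n$, their positions have constant intensity $(1+o(1))hn$ on $[0,l]$.

By (4.3), $\|f\|_p^p/(\rho/r^2)^p$ is the sum over the cells of $k/(hn)$. So is $\|f^{(s)}\|_q^q/R^q$ if $q<\infty$, while for $q=\infty$ we have $\|f^{(s)}\|_\infty\le R$ surely. This sum has mean one, and its terms are at most $1/n_0+1/(hn)=o(1)$. Hence $rf\in V(\rho)$ with probability tending to one.

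**The second moment.** Let $\zeta$ be the restriction of $f/\varepsilon$ to a cell. Since $s\ge1$, we have $n_+\le n_-^{3/2}$. So, uniformly,
$$\|\zeta\|_2^2\le(hn/n_0+1)z^2\approx n^{1/2}/n_0+z^2\to0 .$$
Thus $\cosh\langle\zeta,\zeta'\rangle-1\le(1+o(1))\langle\zeta,\zeta'\rangle^2/2$.

Average over the signs, then integrate the position of one bump over the cell and that of the other over the whole line. Plancherel's identity gives
$$n_0\,\varepsilon^4E\langle\zeta,\zeta'\rangle^2\le\frac{1+o(1)}{2\pi}\int S(\omega)^2d\omega,\qquad S(\omega)=E\big(hn\,|\hat g_n(\omega)|^2\big).$$
By (4.4),
$$S(\omega)\le\frac{\mathcal E}{\Lambda'|g|_-^2}\int_0^\infty n^{-1/2}|\hat g(\omega/n)|^2\,\frac{dn}n=\frac{\pi\mathcal E}{\Lambda'}\,|\omega|^{-1/2},
\qquad \frac1{2\pi}\int S(\omega)|\omega|^{-1/2}d\omega=\mathcal E .$$
Hence $(2\pi)^{-1}\int S^2\le\pi\mathcal E^2/\Lambda'$, and Lemma 4.2 applies with $w=\lim\varepsilon^{-2}\mathcal E\sqrt{\pi/(2\Lambda')}$. Let $J(g)\to\kappa_0$, $r\to1$ and $\delta\to0$. □

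### 4.4 Proof of the lower bound of Theorem 3.3

Use (4.1) with $a=\sqrt{2\log N}$ and $N$ defined by $R=\varepsilon aN^{s'}$. Then $\log N\sim\log(1/\varepsilon)/s'$, and $f\in V(\rho)$ means
$$\|G^{(s)}\|_q\le1,\qquad \|G\|_p\ge(1+o(1))\,A\rho/\rho_\varepsilon^* .\tag{4.5}$$
Fix $r<1$ with $r^2>\limsup\rho/\rho_\varepsilon^*$. Choose $g\in C_c^\infty$ with $\|g^{(s)}\|_q=\|g\|_2=1$ and $\|g\|_p\ge rA$. There are $n_0\asymp N$ disjoint translates of $rg$, and they satisfy (4.5).

Under $H_0$ the likelihood ratio $L$ of their uniform mixture is an average of $n_0$ independent variables with mean one and $t$-th moment $N^{t(t-1)r^2}$. Take $t\in(1,2]$ with $tr^2<1$. The von Bahr–Esseen inequality [19] gives
$$E|L-1|^t\le CN^{(t-1)(tr^2-1)}\to0 .$$
Hence $\beta_\varepsilon(\alpha)\to1-\alpha$. □

## 5 Upper bounds

### 5.1 A preliminary test

We use the periodic Meyer wavelets [14]. For $n=1,2,4,\dots$ let $\theta_n\in\mathbb R^n$ be the coefficients of $f$ on the level with $n$ functions, and let $\Delta_nf$ be the corresponding projection. It has frequencies $n/3\le|k|\le4n/3$, and for $1\le t\le\infty$
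$$\|\Delta_nf\|_t\asymp n^{1/2-1/t}\|\theta_n\|_t,\qquad \|\Delta_nf\|_q\le Cn^{-s}\|f^{(s)}\|_q .\tag{5.1}$$
In the test below, the mean of $f$ is treated as one more level with $n=1$.

Fix an integer $m\ge1$ and a number $B\ge1$. Put $b_n=1+|\log(n/n_*)|$, where $n_*=n_2$ in $\Xi_2$ and $n_*=n_1$ otherwise. Call $f$ *quiet* if on all levels
$$\sum_k|\theta_{nk}/\varepsilon|^t\le2Bb_n\sqrt n,\qquad t=2\ \text{ and }\ t=2m .$$

**Lemma 5.1.** *There is a test whose first kind error, and whose second kind error at every $f$ that is not quiet, are at most $C_mB^{-1/m}$.*

**Proof.** Let $H_t$ be the monic Hermite polynomial, and let $y_{nk}$ be the observed coefficients divided by $\varepsilon$. The statistic $\sum_kH_t(y_{nk})$ has mean $\Psi=\sum_k|\theta_{nk}/\varepsilon|^t$. Its variance is at most
$$C\sum_k\big(1+|\theta_{nk}/\varepsilon|^{2t-2}\big)\le C(n+\Psi^{2-2/t}).$$
Reject if, for some level and some $t\in\{2,2m\}$, it exceeds $Bb_n\sqrt n$. Both claims follow from Chebyshev's inequality, because $\sum_nb_n^{-2}\le C$. □

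**Lemma 5.2.** *Let $f$ be quiet and $\|f^{(s)}\|_q\le R$.*

*1) In $\Xi_1\cup\Xi_2$ there are $\gamma>0$ and $m$, depending only on $(s,p,q)$, such that*
$$\int|G|^t\le C_0M,\qquad t=p-\gamma,\ p,\ p+\gamma,\tag{5.2}$$
*where $C_0$ does not depend on $\varepsilon$ or $f$.*

*2) In $\Xi_0$, for any $\delta>0$, large enough $m$ and small $\varepsilon$,*
$$\|\Delta_nf\|_p\le Cb_n\,\varepsilon^{4s/(4s+1)}\min(1,\,n/n_-,\,n_+/n)^c,\qquad \|f\|_q\le\varepsilon^{-\delta/2}n_-^{-s}.$$

The proof is given in Section 6.1.

Part 1 implies $\kappa_i>0$. Indeed, take $B$ large and let $\rho$ be a large fixed multiple of the radius with $u_{\varepsilon,i}=1$. Then no $f\in V(\rho)$ is quiet, so $\beta_\varepsilon(\alpha)\le(1-\alpha)/2$. By Section 4.2 this is impossible if $\kappa_i=0$.

### 5.2 Test procedures for Theorem 3.1

Choose a uniformly distributed point on the circle of length $N$. Starting from it, lay out $n_0=\lfloor N/\ell\rfloor$ consecutive *blocks* $I$ of length $\ell$. Let $G_I$ be the restriction of $G$ to $I$, shifted to $[0,\ell]$.

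**Lemma 5.3.** *Let $0<\delta<1/100$ and $y=(1-6\sqrt\delta)(1+2\delta)^{-p}$. There are $\ell$, $K$ and a smooth $\chi:[0,\ell]\to[0,1]$, depending only on $\delta,C_0,\gamma,s,p,q$, with the following property. Let $N$ be large and let $G$ satisfy (4.2) and (5.2). Then, with probability at least $1-\sqrt\delta$, there is a set $\mathcal I$ of blocks such that*
$$\nu_G=M^{-1}\sum_{I\in\mathcal I}\delta_{\chi G_I}$$
*is a $y$-admissible measure on $\mathcal G_\ell$, has mass at most $K$, and is carried by $\{\|g\|_2\le K\}$.*

The proof is given in Section 6.2.

Let $\mathcal C$ be the convex set of all measures with the three properties listed in the lemma. If it is empty, no alternative is quiet and the preliminary test suffices. Otherwise the form $Q=Q_i$ is bounded on $\mathcal C\times\mathcal C$.

Choose $\nu_*\in\mathcal C$ such that $Q_*=Q(\nu_*,\nu_*)$ is within $\eta$ of the infimum over $\mathcal C$. Then $Q_*\ge\kappa_i(y)^2>0$. For $\nu\in\mathcal C$, comparison with $\nu_*+\sqrt\eta\,(\nu-\nu_*)\in\mathcal C$ gives $Q(\nu_*,\nu)\ge Q_*-C\sqrt\eta$. So, for small $\eta$,
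$$Q(\nu_*,\nu)\ge(\kappa_i(y)-\delta)\sqrt{Q_*}\qquad\text{for all }\nu\in\mathcal C .\tag{5.3}$$
The measure $\nu_*$ is finitely supported and does not depend on $\varepsilon$.

For $\varphi\in L_2(0,\ell)$ let $Y_I(\varphi)$ be the integral of the shifted function $\varphi$ against $dY$ over $I$. Put
$$\xi_I(\varphi)=\begin{cases}\big(Y_I(\varphi)^2-\|\varphi\|_2^2\big)/2,& i=1,\\[2pt] e^{-\|\varphi\|_2^2/2}\cosh Y_I(\varphi)-1,& i=2.\end{cases}$$
In both cases
$$E_G\,\xi_I(\varphi)=\phi_i(a\langle\varphi,G_I\rangle)=a^2\phi_i(\langle\varphi,G_I\rangle),\qquad E_0\,\xi_I(\varphi)\xi_I(\varphi')=\phi_i(\langle\varphi,\varphi'\rangle).$$
Define
$$T=\sum_I\int\xi_I(\chi g)\,\nu_*(dg),\qquad \sigma^2=\iint\phi_i(\langle\chi g,\chi g'\rangle)\,d\nu_*\,d\nu_* .$$
Fix $\alpha'<\alpha$. We reject $H_0$ if at least one of the following occurs:

- $T>t_{\alpha'}\sigma\sqrt{n_0}$;
- $|Y_I(\chi g)|>(\log N)^{2/3}$ for some block $I$ and some atom $g$ of $\nu_*$;
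- the preliminary test rejects.

### 5.3 The first and the second kind errors

Under $H_0$ the statistic $T$ is a sum of $n_0$ independent centered variables with a fixed distribution and variance $\sigma^2$. The second event has probability $o(1)$. So the first kind error is at most $\alpha'+C_mB^{-1/m}+o(1)$, which is below $\alpha$ for large $B$.

Consider an alternative. By Lemma 5.1 we may assume that it is quiet. We condition on a starting point for which the conclusion of Lemma 5.3 holds. Since $\phi_i\ge0$ and $\langle\chi g,G_I\rangle=\langle g,\chi G_I\rangle$,
$$\Psi:=E_GT\ge a^2M\ell^{-1}Q(\nu_*,\nu_G).$$
Next,
$$\iint\langle\chi g,\chi g'\rangle^{2j}d\nu_*d\nu_*=\Big\|\chi^{\otimes2j}\int g^{\otimes2j}d\nu_*\Big\|_2^2\le\iint\langle g,g'\rangle^{2j}d\nu_*d\nu_* ,$$
because $0\le\chi\le1$. Expanding $\phi_i$ in powers, we get $\sigma^2\le Q_*/\ell$. Together with (5.3) this yields
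$$\frac{\Psi}{\sigma\sqrt{n_0}}\ge\frac{a^2M}{\sqrt N}\,(\kappa_i(y)-\delta)=u_{\varepsilon,i}\,(\kappa_i(y)-\delta).\tag{5.4}$$

Consider the shifts $z=a\langle\chi g,G_I\rangle$. If one of them exceeds $2(\log N)^{2/3}$ in modulus, the second event has probability tending to one. Suppose that none does. Write $T=T_0+\Psi+T_1$, where $T_0$ is the statistic computed from the noise alone. The identities
$$\tfrac12(w+z)^2-\tfrac12w^2=zw+\tfrac12z^2,\qquad \cosh(w+z)-\cosh w=(\cosh z-1)\cosh w+\sinh z\,\sinh w$$
show that each pair $(I,g)$ contributes to $T_1$ a centered variable of variance at most $Ce^{|z|}\phi_i(z)$. The blocks are independent and $\nu_*$ has finitely many atoms. Hence $ET_1^2\le N^{o(1)}\Psi$, and $T_1=o_P(\sqrt N+\Psi)$ uniformly in $G$.

By (5.4) and the central limit theorem for $T_0$,
$$\limsup\beta_\varepsilon(\alpha)\le\Phi\big(t_{\alpha'}-u(\kappa_i(y)-\delta)\big)+\sqrt\delta+C_mB^{-1/m}.$$
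Let $\delta\to0$, using Lemma 4.1, then $B\to\infty$ and $\alpha'\to\alpha$. Theorem 3.1 is proved. □

### 5.4 The critical case

For a function on $\mathbb T$ with Fourier coefficients $f_k$ put $|f|_-^2=\sum_{k\ne0}|f_k|^2|2\pi k|^{-1/2}$.

**Lemma 5.4.** *In $\Xi_0$ we have $\kappa_0>0$, and $J(f)\ge\kappa_0$ for every non-zero smooth $f$ on $\mathbb T$ with zero mean.*

The proof is given in Section 6.3.

Let $S_L$ be the Fourier multiplier $e^{-k^2/L^2}$. It is convolution with a probability density. By Bernstein's inequalities,
$$\|(1-S_L)\Delta_nf\|_p\le C\min(1,n^2/L^2)\|\Delta_nf\|_p,\qquad \|S_L\Delta_nf\|_p\le C\min(1,L^2/n^2)\|\Delta_nf\|_p .\tag{5.5}$$
Also $\|(S_Lf)^{(s)}\|_q\le CL^s\|f\|_q$.

Fix a small $\delta>0$ and put
$$L_-=n_-\varepsilon^\delta,\qquad L_+=n_+\varepsilon^{-\delta},\qquad \tilde f=(S_{L_+}-S_{L_-})f .$$
Let $f\in V(\rho)$ be quiet. Its mean is $O(\varepsilon\log(1/\varepsilon))=o(\rho)$. Summing (5.5) over the levels with the help of Lemma 5.2, we get
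$$\|f-S_{L_+}f\|_p+\|S_{L_-}f\|_p=o(\rho),\qquad \|(S_{L_-}f)^{(s)}\|_q\le C\varepsilon^{\delta s-\delta/2}=o(1).$$
Hence $\|\tilde f\|_p\ge(1-o(1))\rho$ and $\|\tilde f^{(s)}\|_q\le(1+o(1))R$. By Lemma 5.4,
$$\Psi:=\varepsilon^{-2}|\tilde f|_-^2\ge(1-o(1))\,\kappa_0\,u_{\varepsilon,1}.$$

Let $X_k$ be the observed Fourier coefficients, and put
$$T=\sum_{k\ne0}w_k\big(|X_k/\varepsilon|^2-1\big),\qquad w_k=\big(e^{-k^2/L_+^2}-e^{-k^2/L_-^2}\big)^2|2\pi k|^{-1/2}.$$
As before, $T=T_0+\Psi+T_1$. Here $T_0$ is asymptotically normal, since $\max w_k\to0$, and its variance is
$$\sigma^2=2\sum_{k\ne0}w_k^2=\frac2\pi\log\frac{L_+}{L_-}+O(1).$$
The term $T_1$ is centered Gaussian with variance at most $4\Psi\max w_k=o(\Psi)$.

Reject if $T>t_{\alpha'}\sigma$ or if the preliminary test rejects. For large $B$ this test has level $\alpha$, and its second kind error is at most
$$\Phi(t_{\alpha'}-\kappa_0u_{\varepsilon,1}/\sigma)+C_mB^{-1/m}+o(1).$$
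Let $B\to\infty$, then $\alpha'\to\alpha$ and $\delta\to0$. Theorem 3.2 is proved. □

**Proof of Corollary 3.1.** Use $T$ with $w_k=e^{-2k^2/L^2}|2\pi k|^{-1/2}$ and $L=\varepsilon^{-2}$. Reject if $T>C_\alpha\sqrt{\log(1/\varepsilon)}$ or $|X_0|>C_\alpha\varepsilon$.

On $\Xi_0$ we have $1/q-1/p<1/2$, so (5.1) gives $\|\Delta_nf\|_p\le Cn^{-1/2}$. By (5.5), $\|f-S_Lf\|_p\le C\varepsilon=o(\rho)$. Hence either $|f_0|\ge\rho/4$, or Lemma 5.4 applied to $S_Lf-f_0$ gives $E_fT\ge c\,u_{\varepsilon,1}$. Since $\operatorname{Var}_fT\le C(\log(1/\varepsilon)+E_fT)$, Chebyshev's inequality completes the proof. □

### 5.5 The degenerate case

We use the scaling of Section 4.4. For given $\delta,K$ consider the following property of $G$:
$$\|G\|_{L_2(I)}\le1+\delta\quad\text{for all arcs } I \text{ with }\ \tfrac12\le|I|\le\tfrac N2\ \text{ and }\ |I|^{s'}\|G^{(s)}\|_{L_q(I)}\le K .\tag{5.6}$$

**Lemma 5.5.** *In $\Xi_3$, for every $A'>A$ there are $\delta$ and $K$ such that, for large $N$, (5.6) and $\|G^{(s)}\|_q\le1$ imply $\|G\|_p\le A'$.*

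The proof is given in Section 6.4. In view of (4.5), it remains to detect every $G$ which violates (5.6).

Fix a small $\eta>0$. Consider all dyadic partitions of the circle with mesh at least $\eta/4$, and in each of them all windows of at most $2/\eta$ consecutive intervals. There are $O(N)$ windows. Let $\Pi$ be the projection onto the step functions of a window. Reject if for some window the projection of the observation has norm above $(1+\delta/3)a$.

The dimensions are bounded and $a^2=2\log N$, so the first kind error tends to zero by the union bound. If $\|\Pi G\|_2>1+2\delta/3$ for some window, the test rejects with probability tending to one, uniformly in $G$.

Suppose there is no such window, and let $I$ be as in (5.6). Take the partition with mesh in $(\eta|I|/2,\eta|I|]$ and the window formed by its intervals inside $I$. Rescale $I$ to unit length, preserving the $L_2$-norm. The embedding $W_q^s(0,1)\subset L_2(0,1)$ is compact, so
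$$\|G\mathbf 1_I-\Pi G\|_2\le\eta'\big(\|G\|_{L_2(I)}+K\big),$$
where $\eta'\to0$ as $\eta\to0$. For small $\eta$ this gives (5.6). Theorem 3.3 is proved. □

## 6 Appendix

Let $g\in W^s_q$ be defined on an interval of length $\ell$, and let $\bar g=\ell^{-1}\int|g|$. The Sobolev embedding and Ehrling's lemma give, after scaling,
$$\|g\|_\infty\le C\big(\ell^{s-1/q}\|g^{(s)}\|_q+\bar g\big),\tag{6.1}$$
$$\|g^{(k)}\|_q\le\eta\,\ell^{s-k}\|g^{(s)}\|_q+C_\eta\,\ell^{1/q-k}\bar g,\qquad 0\le k<s,\quad\eta>0 .\tag{6.2}$$
For a fixed smooth $\chi_0:[0,1]\to[0,1]$, Leibniz's rule and (6.2) imply
$$\|(\chi_0(\cdot/\ell)\,g)^{(s)}\|_q\le(1+\delta)\|g^{(s)}\|_q+C_{\delta,\chi_0}\,\ell^{1/q-s}\,\bar g .\tag{6.3}$$

### 6.1 Proof of Lemma 5.2

The mean of a quiet $f$ is $O(\varepsilon\log(1/\varepsilon))$ and is negligible in all bounds below. By (5.1) and Hölder's inequality,
$$\|\Delta_nf\|_q\le Cn^{-s},\qquad \|\Delta_nf\|_t\le Cb_n\,\varepsilon\,n^{(1-1/t)/2}\quad(2\le t\le2m).\tag{6.4}$$
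Put $\tau_1(t)=\varepsilon n_1^{1/4}=n_1^{-s}$ and $\tau_2(t)=\varepsilon n_2^{(1-1/t)/2}$, so that $\tau_2(q)=n_2^{-s}$. Norms on $\mathbb T$ increase in $t$ and are log-convex in $1/t$. So (6.4) gives
$$\|\Delta_nf\|_t\le Cb_n\,\tau_i(t)\,(n/n_i)^e$$
in each of the following cases.

| Row | $i$ | Range of $t$ | Exponent $e$ |
|---|---|---|---|
| (a) | 1 | $t\le q$ | $-s$ |
| (b) | 1 | $t\le2$ | $1/4$ |
| (c) | 2 | $2\le t\le2m$ | $(1-1/t)/2$ |
| (d) | 2 | $q<t\le2m$ | tends to $-q\mu(t)/2$ as $m\to\infty$ |
| (e) | 1, 2 | $t$ between $2$ and $q\ne2$ | $\lambda(t)/(4/q-2)$ |

Row (d) interpolates between $q$ and $2m$, and row (e) between $q$ and $2$.

**Part 1.** Let $t\ge1$ and $(s,t,q)\in\Xi_i$. We show that a negative exponent is available for $n\ge n_i$ and a positive one for $n\le n_i$.

- $\Xi_1$, $n\ge n_1$: use (a) if $t\le q$. Otherwise $q<t<2$; use (e).
- $\Xi_1$, $n\le n_1$: use (b) if $t\le2$. Otherwise $2<t<q$; use (e).
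- $\Xi_2$, $n\ge n_2$: use (d) if $t>q$. Otherwise $2<t\le q$; use (e).
- $\Xi_2$, $n\le n_2$: use (c) if $t\ge2$. Otherwise $q<t<2$; use (e).

Summation over the levels gives $\|f\|_t\le C\tau_i(t)$. By (4.1) this means $\int|G|^t\le CM$.

The conditions defining $\Xi_1$ and $\Xi_2$ are strict, and $p>1$ in $\Xi_2$. So for small $\gamma$ we may take $t=p+\gamma$ in both sets and $t=p-\gamma$ in $\Xi_2$. In $\Xi_1$ the bound for $p-\gamma$ follows from Jensen's inequality, because $M=N$.

**Part 2.** On $\Xi_0$ we have $\tau_1(p)=\tau_2(p)=\varepsilon^{4s/(4s+1)}$, and (e) gives the exponent $0$ on all levels. If $q>2$, use (a) above $n_+=n_1$ and (c) below $n_-=n_2$. If $q<2$, use (d) above $n_+=n_2$ and (b) below $n_-=n_1$. This proves the first bound.

For the second bound, the levels $n>n_-$ contribute $O(n_-^{-s})$. For $n\le n_-$ and finite $q$, row (b) or (c) gives $\|\Delta_nf\|_q\le Cb_nn_-^{-s}$. For $q=\infty$ we have
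$$\|\Delta_nf\|_\infty\le Cn^{1/2}\|\theta_n\|_{2m}\le Cb_n\,n_-^{-s+1/(4m)} .$$
It remains to take $m$ large. □

### 6.2 Proof of Lemma 5.3

Let $\chi_0$ be smooth, with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\delta,1-\delta]$. Put $\chi=\chi_0(\cdot/\ell)/(1+2\delta)$. For a block $I$ put
$$p_I=\int_I|G|^p,\qquad a_I=(p_I/\ell)^{1/p},\qquad d_I=\|G^{(s)}\|_{L_q(I)} .$$
For $q<\infty$ let $m_I=p_I+d_I^q$ and $e_I=m_I^{1/q}$. For $q=\infty$ let $m_I=p_I$ and $e_I=1$. Then $d_I\le e_I$ and $\sum m_I\le C_1M$ with $C_1=C_0+1$.

We discard three kinds of blocks, each with $\sum p_I\le\delta M$.

**Flat blocks.** These are the blocks with
$$C_{\delta,\chi_0}\,\ell^{1/q-s}a_I>\delta\,C_1^{-1/q}e_I .$$
On such a block $d_I\le C\ell^{1/q-s}a_I$, so $\sup_I|G|\le Ca_I$ by (6.1). Also $(\ell a_I^p)^{1/q}\le e_I$, which gives $a_I^{1-p/q}\ge c\,\ell^s$. These constants do not depend on $\ell$. Let $\ell\to\infty$.

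- If $q=p$, there are no flat blocks.
- If $q>p$, then $a_I\to\infty$ uniformly, and $p_I\le a_I^{-\gamma}\int_I|G|^{p+\gamma}$ by Jensen's inequality.
- If $q<p$, then $a_I\to0$ uniformly, and $p_I\le(Ca_I)^\gamma\int_I|G|^{p-\gamma}$.

By (5.2) we can fix $\ell$ so that the flat blocks have $\sum p_I\le\delta M$.

**Small blocks.** These have $m_I<c_1$. On them $\sup_I|G|\le\eta$, where $\eta\to0$ as $c_1\to0$. This follows from (6.1) for $q<\infty$, and from (6.2) with $k=0$ for $q=\infty$. So $\sum p_I\le\eta^\gamma C_0M\le\delta M$ for small $c_1$.

**Large blocks.** These have $m_I>C_2$. Their total length is at most $\ell C_1M/C_2$. By Hölder's inequality and (5.2), $\sum p_I\le C(\ell/C_2)^{\gamma/(p+\gamma)}M\le\delta M$ for large $C_2$.

Let $\mathcal I$ consist of the remaining blocks. There are at most $C_1M/c_1$ of them, and $G$ is uniformly bounded on them by (6.1). This gives $K$. There are also at most $N/\ell$ of them, which gives the mass constraint for $i=1$.

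These blocks are not flat. So (6.3) and Minkowski's inequality yield
$$\Big(\sum_{I\in\mathcal I}\|(\chi G_I)^{(s)}\|_q^q\Big)^{1/q}\le\frac{(1+\delta)M^{1/q}+\delta M^{1/q}}{1+2\delta}=M^{1/q},$$
with a maximum in place of the sum for $q=\infty$. Hence $\int D\,d\nu_G\le1$.

Finally, a given point lies outside the plateaus $\{\chi_0(\cdot/\ell)=1\}$ of all blocks with probability at most $2\delta+\ell/N\le3\delta$. By Markov's inequality, with probability at least $1-\sqrt\delta$ such points carry at most $3\sqrt\delta\,\|G\|_p^p$ of the integral of $|G|^p$. On this event
$$\int P\,d\nu_G\ge(1-3\sqrt\delta-3\delta)(1+2\delta)^{-p}\ge y .\qquad\square$$

### 6.3 Proof of Lemma 5.4

We use the theorem of Brezis and Mironescu [1]. Let $0\le s_1<s_2$, $1\le p_1,p_2\le\infty$ and $0<\theta<1$. Put $s_0=\theta s_1+(1-\theta)s_2$ and $1/p_0=\theta/p_1+(1-\theta)/p_2$. Then on $\mathbb R$
$$\|U\|_{W^{s_0}_{p_0}}\le C\,\|U\|_{W^{s_1}_{p_1}}^{\theta}\|U\|_{W^{s_2}_{p_2}}^{1-\theta},$$
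unless $s_2$ is an integer, $p_2=1$ and $s_2-s_1\le1-1/p_1$.

Take $(s_1,p_1)=(3/4,2)$, $(s_2,p_2)=(s+1,q)$ and $\theta=4s/(4s+1)$. The exception does not occur, and $(s_0,p_0)=(1,p)$ because $\lambda=0$. Apply the inequality to $U(bx)$ with $U\in C_c^\infty$ and let $b\to\infty$. Only the top-order seminorms remain, and we get $J(U')\ge c$. Hence $\kappa_0>0$.

By density it suffices to prove the second claim for $f=U'$, where $U$ is a trigonometric polynomial. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and put $g_b=(\chi(\cdot/b)U)'$. As $b\to\infty$,
$$\|g_b\|_p\sim b^{1/p}\|\chi\|_p\|f\|_p,\qquad \|g_b^{(s)}\|_q\sim b^{1/q}\|\chi\|_q\|f^{(s)}\|_q,\qquad |g_b|_-^2\sim b\,\|\chi\|_2^2\,|f|_-^2 .$$
The last relation holds because $\hat g_b(\omega)=i\omega\sum_kU_k\,b\,\hat\chi(b(\omega-2\pi k))$. The powers of $b$ cancel in $J(g_b)\ge\kappa_0$, since $\lambda=0$. Now let $\chi\to\mathbf 1_{[0,1]}$. □

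### 6.4 Proof of Lemma 5.5

Let $\delta\le1/4$ and $K\ge1$. Put $b=s'q\ge1/2$ and $e=\vartheta p/q$. The condition $\mu\le0$ says that $p/2-1\ge b$, or equivalently $e\ge1$.

**A partition adapted to $G$.** Regard $G$ as a periodic function on $\mathbb R$, and consider the measure $\omega(dx)=(|G^{(s)}|^q+\delta/N)\,dx$. One period has mass at most $1+\delta$. Cut $\mathbb R$ into consecutive intervals $I_j$ with
$$\omega(I_j)=|I_j|^{-b}.$$
Then $1/2\le|I_j|\le(N/\delta)^{1/(b+1)}=o(N)$, and (5.6) applies to each $I_j$. By (6.1),
$$\sup_{I_j}|G|\le C|I_j|^{-1/2},\qquad \int_{I_j}|G|^p\le C|I_j|^{1-p/2}\le C\,\omega(I_j).\tag{6.5}$$

**Marked intervals.** Fix a large integer $L$ and $\Gamma>1$ with $2L\Gamma^{-b}\le1/L$. Consider a long range of indices, of total mass $\Omega$. Below, $O(1)$ denotes boundary terms which stay bounded as the range grows.

Mark the indices in the residue class modulo $L$ of smallest mass. Mark also each $j$ such that $|I_j|>\Gamma|I_{j'}|$ for some $j'$ with $|j-j'|\le L$. In the latter case $\omega(I_j)<\Gamma^{-b}\omega(I_{j'})$. So the marked intervals have total mass at most $2\Omega/L+O(1)$.

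**Groups.** A *group* $F$ is the union of a maximal run of unmarked intervals. It consists of fewer than $L$ intervals and is bordered by two marked ones, $I'$ and $I''$. Let $r$ be the smallest length in the group. Then all lengths in the group are at most $\Gamma r$, and $|I'|,|I''|\ge r/\Gamma$.

Attach to $F$ the adjacent part of $I'$ of length $r'=\min(|I'|,\Gamma r)$, and the analogous part of $I''$. Call the resulting interval $I$. We have
$$|I|\le(L+2)\Gamma r=o(N),\qquad \omega(I)\le(L+2)(r/\Gamma)^{-b}.$$
So (5.6) applies to $I$ for a suitable $K=K(L,\Gamma)$.

Let $\chi$ equal one on $F$ and decrease smoothly to zero across the attached parts, following a fixed profile. Then $\|\chi G\|_2\le1+\delta$. By (6.3), used with $1$ in place of $\delta$, and by (6.5), the part lying in $I'$ contributes to $D(\chi G)$ at most
$$C\big(\omega(I')+(r')^{-b}\big)\le C\big(\omega(I')+\Gamma^{-b}\omega(F)\big).$$
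Therefore
$$D(\chi G)\le\omega(F)+E_F,\qquad E_F=C\big(\omega(I')+\omega(I'')+\Gamma^{-b}\omega(F)\big).$$
Here $E_F\le C$ and $\sum_FE_F\le C\Omega/L+O(1)$, with constants independent of $L$, $\Gamma$ and $\delta$.

Inequality (3.1) extends to $\chi G$ by mollification. Since $e\ge1$ and $\omega(F)\le1+\delta$, it gives
$$\int_F|G|^p\le A^p(1+\delta)^p\big(\omega(F)+E_F\big)^e\le A^p(1+\delta)^{p+e-1}\omega(F)+CE_F .$$
Sum over the groups and use (6.5) on the marked intervals. Divide by the number of periods in the range, and let this number tend to infinity. We obtain
$$\|G\|_p^p\le A^p(1+\delta)^{p+e}+C/L .$$
For small $\delta$ and large $L$ this is below $(A')^p$. □
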